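\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Lm}{\ell_{\max}}
\newcommand{\mmin}{\mu_{\min}}
\newcommand{\mmax}{\mu_{\max}}
\newcommand{\FCFS}{\mathrm{FCFS}}
\newcommand{\SNF}{\mathrm{SNF}}

\title{A Short Proof of the Sharp Waiting-Time Bounds\\ for Multiserver Jobs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multiserver job holds several servers for the whole of its service. Hong and
Wang studied such jobs in a many-server, heavy-traffic regime with Poisson
arrivals, exponential service times, a fixed number of job types, and server
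needs smaller than the slack capacity by a constant factor. They found the order
of the mean waiting time under First-Come-First-Serve (FCFS) and proved a lower
bound for all non-anticipating policies. They also showed that
Smallest-Need-First (SNF) attains the order of this bound when the largest jobs
are not too rare. We give a short, self-contained proof of these three theorems,
under slightly weaker assumptions and with constants at least as good. The
workload bounds follow from one exact identity and Jensen's inequality. FCFS is
handled by bounding the time a job spends at the head of the line. For SNF, one
coarse queue bound, valid in both heavy and light traffic, replaces two
successive tail bounds and a three-case analysis.
\end{abstract}

\section{Introduction}\label{sec:intro}

A job in a computing cluster often needs many cores or machines at once, and it
keeps all of them until it finishes. Queues of such \emph{multiserver jobs} are
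hard to analyze. Servers can stand idle while jobs wait, and the departure rate
depends on which mixture of jobs is in service.

\citet{WXH21} bounded the probability of queueing in large systems of this kind.
\citet{HW24} then obtained upper and lower bounds of matching order on the
\emph{mean waiting time}. In their regime, FCFS can be polynomially worse than a
simple priority rule, and that rule has the optimal order. Their proof is long.
It combines truncated test functions, two modified FCFS systems, and successive
Lyapunov tail bounds. We know of no other proof, and we ask two questions:
\begin{itemize}
\item \emph{Can the bounds be read off from exact steady-state identities?}
\item \emph{How much do we need to know about the job types that rarely wait?}
\end{itemize}
We show that two identities suffice, one quadratic and one exponential, and that
a crude estimate on the high-priority types is enough.

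\subsection{Model and performance metric}

There are $n$ servers and $I$ job types. Type~$i$ jobs arrive in a Poisson
process of rate $\lambda_i>0$. Each needs $\ell_i$ servers simultaneously for an
exponential time of rate $\mu_i$. All arrival processes and service times are
independent. The \emph{server needs} are integers
$1\le\ell_1\le\dots\le\ell_I=\Lm$. The waiting time $T_i^w$ of a type~$i$ job in
steady state is the total time for which it is present but not served. With
$\lambda=\sum_i\lambda_i$, the mean waiting time is
\[
\E[T^w]=\frac1\lambda\sum_{i=1}^I\lambda_i\E[T_i^w].
\]

\subsection{Scaling regimes}\label{sec:intro-scaling}

We let $n\to\infty$ with $I$ and the $\mu_i$ fixed, while the $\lambda_i$ and
$\ell_i$ may vary with $n$. A type~$i$ job brings $w_i=\ell_i/\mu_i$ units of
work on average. The \emph{slack capacity}, the \emph{work variability}, and the
\emph{load} of type~$i$ are
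\[
\delta=n-\sum_i\lambda_iw_i,\qquad
\sigma^2=\sum_i\lambda_iw_i^2,\qquad
\rho_i=\frac{\lambda_iw_i}{n}.
\]
A useful example is the \emph{parameterized regime}, in which $\Lm=n^\gamma$ and
$\delta=n^\alpha$ with $0\le\gamma<\alpha<\frac{1+\gamma}2$, while
$\lambda=\Theta(n)$ and $\rho_I=\Theta(1)$.

\subsection{Results}

We reprove Theorems~1--3 of \citet{HW24} in full generality.\footnote{Statement
numbers and descriptions of their proofs refer to the arXiv version of that
paper.} In the parameterized regime the theorems say the following.
\begin{itemize}
\item \textbf{Mean waiting time under FCFS.}
$\E[T^w]^{\FCFS}=\Theta(n^{\gamma-\alpha})$.
\item \textbf{Mean waiting time lower bound.} Every non-anticipating policy has
$\E[T^w]=\Omega(n^{-\alpha})$.
\item \textbf{Order-wise optimal policy.} $\E[T^w]^{\SNF}=\Theta(n^{-\alpha})$.
\end{itemize}
As a by-product, two assumptions are relaxed by powers of $\log n$, and the
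constants in the FCFS lower bound and the SNF upper bound improve slightly.

\subsection{Technical challenges}

Any proof has three things to do. We describe how each is simplified.

\paragraph{Estimating the workload.}
Hong and Wang use different shifted, piecewise quadratic test functions for the
upper and lower bounds, and then remove events of small probability. We use the
plain square of the centered work $W$. It gives the identity
$\delta\,\E[W]=\sigma^2+\E[UW]$, where $U$ is the number of idle servers. Since
$U/\delta$ is a probability density bounded by $n$, one application of Jensen's
inequality controls the last term for both bounds.

\paragraph{Passing from workload to waiting time under FCFS.}
The waiting time of a job depends on its own type. Hong and Wang remove this
dependence by placing FCFS between two modified systems (their Lemmas~4 and~5).
We stay in the original system. The type of a job matters only while the job is
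at the head of the line, and this phase has mean length $O(\Lm/n)$.

\paragraph{Bounding the high-priority queues under SNF.}
Hong and Wang derive a tail bound for the work, use it to derive a tail bound
for the total server need, and turn the latter into a superpolynomially small
expectation (their Lemmas~6--8). They then treat three traffic cases. We observe
that decay like the inverse \emph{square} of the slack is enough. Such a bound
holds in heavy and light traffic alike, and it follows from a single test
function whose drift is known exactly.

\subsection{Organization of the paper}

Section~\ref{sec:related} discusses earlier work. Sections~\ref{sec:model}
and~\ref{sec:results} give the assumptions and the theorems.
Sections~\ref{sec:drift} and~\ref{sec:workload} set up the drift method and
prove the workload bounds. The three theorems are proved in
Sections~\ref{sec:fcfs}--\ref{sec:snf}.

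\section{Related work}\label{sec:related}

\paragraph{Multiserver-job model.}
The theorems proved here are due to \citet{HW24}, and we keep their overall plan
of estimating the workload first. We also take from them the use of subsystems,
the deduction of Theorem~\ref{thm:lower} from the workload lower bound, and the
idea that FCFS treats all types almost equally. The scaling regime goes back to
\citet{WXH21}. \citet{GHS22} and \citet{GSHS22} study other policies in heavy
traffic with $n$ fixed, and \citet{GA25} study FCFS under a different scaling.

\paragraph{Work decomposition.}
Identity~\eqref{eq:decomp} is a work decomposition law. Such laws are classical
for single-server systems \citep{BG87}. They have been applied to multiserver
queues \citep{SGH20} and to multiserver jobs \citep{GHS22,GSHS22}. What we add
is an estimate of the idleness term that is accurate enough when $n$ grows. It
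uses a standard change-of-measure form of Jensen's inequality.

\paragraph{Multiclass many-server queues.}
In technique, the closest work is that of \citet{GS12}, who consider unit server
needs in the Halfin--Whitt regime. Our Lemma~\ref{lem:deficit}(a) is a
non-asymptotic version of their Lemma~5, proved in the same way by comparison
with an infinite-server queue. Lemma~3 of \citet{HW24} also rests on this
comparison. Gamarnik and Stolyar go on to bound the work in lightly occupied
states (their Lemma~6) and to apply an exponential Lyapunov function. Our
Lemma~\ref{lem:coarse} follows that strategy, but allows general server needs
and keeps track of the dependence on the slack.

\paragraph{Drift and transform methods.}
For the drift method see \citet{ES12}, and for statements like
Lemma~\ref{lem:drift} see \citet{GZ08}. Exponential test functions are used
systematically by \citet{BDM17} and \citet{HM20}. Up to a constant factor, ours
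is the conditional moment generating function of the remaining work, so
\eqref{eq:exp-drift} is a form of the Pollaczek--Khinchine calculation.

\section{Model}\label{sec:model}

\paragraph{Scheduling policies.}
A policy may preempt, idle, randomize, and use the whole past. It is
\emph{non-anticipating}: it sees neither future arrivals nor remaining service
times. Two policies are of particular interest.
\begin{itemize}
\item \emph{FCFS} starts jobs in order of arrival, each as soon as it fits. A
job that does not fit blocks all later jobs.
\item \emph{SNF} recomputes the schedule at every arrival and departure. For
$i=1,\dots,I$ in turn, it serves as many type~$i$ jobs as fit on the servers
that remain.
\end{itemize}
We call a policy \emph{work-conserving} if at most $\Lm$ servers are idle
whenever some job waits. FCFS and SNF are both work-conserving.

\paragraph{System state.}
Let $X_i$, $Z_i$ and $Q_i=X_i-Z_i$ count the type~$i$ jobs that are present, in
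service, and waiting. Let $U=n-\sum_i\ell_iZ_i\in[0,n]$ count the idle servers.
All expectations are in steady state, meaning that $(X(t),Z(t))$ is stationary.
As in \citet{HW24}, a statement about all policies refers to those that have a
steady state. Little's law gives $\E[Q_i]=\lambda_i\E[T_i^w]$.

\paragraph{Scaling regimes.}
We use three assumptions.

\begin{assumption}[Heavy traffic]\label{as:traffic}
$\delta=o\big(\sigma/\sqrt{\log n}\big)$.
\end{assumption}

\begin{assumption}[Maximal server need]\label{as:need}
$\Lm\le\epsilon_0\delta$ for a constant $\epsilon_0\in(0,1)$.
\end{assumption}

\begin{assumption}[Commonness]\label{as:common}
$\rho_I=\omega\big(\sqrt{\delta\Lm/(n\sigma)}\big)$.
\end{assumption}

Each follows from the corresponding assumption of \citet{HW24}. Their first has
$\log n$ in place of $\sqrt{\log n}$, their second is the same, and their third
has an extra factor $(\log n)^{3/2}$ on the right.

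We write $\Delta=\delta-\Lm$, $\mmin=\min_i\mu_i$ and $\mmax=\max_i\mu_i$. The
letter $C$ denotes a positive constant that depends only on $I$ and the service
rates, and that may change from line to line.

\paragraph{Subsystems.}
The \emph{$i$-th subsystem} consists of the $n$ servers and the jobs of types
$1,\dots,i$. Its maximal need is $\ell_i$, and its other parameters are
\begin{equation}\label{eq:sub}
\delta_i=n-\sum_{j\le i}\lambda_jw_j,\qquad
\sigma_i^2=\sum_{j\le i}\lambda_jw_j^2\le\frac{n\ell_i}{\mmin}.
\end{equation}
Any policy induces a policy on each subsystem, for which the other types act as
outside randomness. The \emph{critical index} $i^*$ is the least $i$ with
$\delta_i=o(\sigma_i/\sqrt{\log n})$. It exists under
Assumption~\ref{as:traffic}. Since $\delta_i$ decreases and $\sigma_i$ increases
with $i$, the same relation holds for all $i\ge i^*$.

\section{Main results}\label{sec:results}

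\begin{theorem}[Mean waiting time under FCFS]\label{thm:fcfs}
Under Assumptions~\ref{as:traffic} and~\ref{as:need}, for every type $i$,
\[
\frac{\sigma^2}{n\delta}\,(1-o(1))\le\E[T_i^w]^{\FCFS}
\le\frac{\sigma^2}{n(\delta-\Lm)}\,(1+o(1)).
\]
In particular, $\E[T_i^w]^{\FCFS}$ and $\E[T^w]^{\FCFS}$ are both
$\Theta\big(\sigma^2/(n\delta)\big)$.
\end{theorem}

\begin{theorem}[Mean waiting time lower bound]\label{thm:lower}
Under Assumptions~\ref{as:traffic} and~\ref{as:need}, every non-anticipating
policy satisfies
\[
\E[T^w]\ge\max_{i^*\le i\le I}
\frac{\mmin\sigma_i^2}{\lambda\ell_i\delta_i}\,(1-o(1)),
\]
where the $o(1)$ term does not depend on the policy.
\end{theorem}

\begin{theorem}[Mean waiting time under SNF]\label{thm:snf}
Under Assumptions~\ref{as:traffic}, \ref{as:need} and~\ref{as:common},
\[
\E[T^w]^{\SNF}\le\frac{\mu_I\sigma^2}{\lambda\Lm(\delta-\Lm)}\,(1+o(1))
=O\Big(\max_{i^*\le i\le I}\frac{\sigma_i^2}{\lambda\ell_i\delta_i}\Big).
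\]
Hence the mean waiting time under SNF has the optimal order.
\end{theorem}

\begin{remark}
These statements imply Theorems~1--3 of \citet{HW24}. Their FCFS lower bound has
$\delta+\Lm$ in place of $\delta$. Their critical index is defined with
$\log n$, so it is at least ours. Their SNF bound is the sum of
$\mmax\sigma_i^2/(\lambda\ell_i(\delta_i-\ell_i))$ from their critical index to
$I$, and our bound is at most the last term of that sum.
\end{remark}

\begin{corollary}[Parameterized regime]
In the parameterized regime of Section~\ref{sec:intro-scaling}, the mean waiting
time is $\Theta(n^{\gamma-\alpha})$ under FCFS (also for each type),
$\Omega(n^{-\alpha})$ uniformly over non-anticipating policies, and
$\Theta(n^{-\alpha})$ under SNF.
\end{corollary}

Indeed, $\rho_I=\Theta(1)$ gives $\sigma^2=\Theta(n^{1+\gamma})$. The three
assumptions then hold for large $n$, and the corollary follows by substitution.

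\section{Proof roadmap and drift method preliminaries}\label{sec:drift}

We first bound the mean of the \emph{workload} $\sum_iw_iQ_i$ from both sides
(Lemmas~\ref{lem:lower} and~\ref{lem:upper}). Theorem~\ref{thm:lower} follows
directly, and Theorems~\ref{thm:fcfs} and~\ref{thm:snf} need one more lemma
each. All lemmas are non-asymptotic. Their only condition on the parameters is
$\Delta>0$, \emph{which we assume from now on}. It implies $\delta>1$ and
$n\ge2$, and it passes to every subsystem.

The \emph{drift} of a function $f$ on $\mathbb Z_+^I$ is
\[
Gf=\sum_i\lambda_i\big(f(X+e_i)-f(X)\big)
+\sum_i\mu_iZ_i\big(f(X-e_i)-f(X)\big),
\]
where $e_i$ is the $i$-th unit vector. For example, $\sum_iw_iX_i$ has drift
$U-\delta$. Under FCFS and SNF this is at most $-\Delta$ outside the finitely
many states in which no job waits. Both policies therefore have a steady state,
by Foster's criterion.

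\begin{lemma}\label{lem:drift}
Let $f\ge0$.
\begin{enumerate}
\item[(a)] If each of the $2I$ terms of $Gf$ is integrable, then $\E[Gf]=0$.
\item[(b)] If $Gf$ is bounded above, then $\E[Gf]\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $f_M=\min(f,M)$ and the jump rates are bounded, so stationarity
gives $\E[Gf_M]=0$. Also $Gf_M\to Gf$ pointwise as $M\to\infty$. Truncation does
not enlarge increments, so dominated convergence gives~(a). We have $Gf_M\le Gf$
where $f\le M$ and $Gf_M\le0$ elsewhere, so Fatou's lemma gives~(b).
\end{proof}

Part (a) with $f=X_i$ yields
\begin{equation}\label{eq:means}
\E[Z_i]=\bar x_i:=\lambda_i/\mu_i,\qquad\text{and hence}\qquad\E[U]=\delta.
\end{equation}

\section{Workload bounds}\label{sec:workload}

\begin{lemma}[Workload lower bound]\label{lem:lower}
Under any policy,
\[
\E\Big[\sum_iw_iQ_i\Big]\ge\frac{\sigma^2-C\delta\sigma\sqrt{\log n}}{\delta}.
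\]
\end{lemma}

\begin{lemma}[Workload upper bound]\label{lem:upper}
Under any work-conserving policy,
\[
\E\Big[\sum_iw_iQ_i\Big]\le
\frac{\sigma^2+C\delta\big(\delta+\sigma\sqrt{\log n}\big)}{\delta-\Lm}.
\]
\end{lemma}

Under Assumption~\ref{as:traffic}, both numerators are $\sigma^2(1+o(1))$.

\subsection{Preliminaries}

Let $Y_i=\ell_i(X_i-\bar x_i)$. Define the \emph{centered work}, the
\emph{excess}, and the \emph{deficit} by
\[
W=\sum_i\frac{Y_i}{\mu_i},\qquad
Y_+=\sum_i\max(Y_i,0),\qquad
Y_-=\sum_i\max(-Y_i,0).
\]
Note that $Y_-\le n$, and that $\E[W]=\E[\sum_iw_iQ_i]$ by \eqref{eq:means}. Let
$S=\sum_i\ell_i(Z_i-\bar x_i)=\delta-U$ be the centered number of busy servers.
From the definitions,
\begin{equation}\label{eq:basic}
-Y_-\le\mmin W\le Y_+,\qquad Y_+-Y_-=S+\sum_i\ell_iQ_i.
\end{equation}
The conditions $S<\Delta$ and $U>\Lm$ are equivalent. So under a work-conserving
policy,
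\begin{equation}\label{eq:wc}
S<\Delta\quad\Longrightarrow\quad\text{no job waits, and }\;Y_+=S+Y_-.
\end{equation}

No policy can make the deficit large.

\begin{lemma}[Deficit]\label{lem:deficit}
Under any policy,
\begin{enumerate}
\item[(a)] $\E[e^{tY_-}]\le2^I\exp(\mmax\sigma^2t^2/2)$ for all $t\ge0$;
\item[(b)] $\E[Y_-]\le C\sigma$ and $\E[UY_-]\le C\delta\sigma\sqrt{\log n}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A job cannot leave before its arrival time plus its service time. Count the
type~$i$ jobs that arrive in $(0,r]$ and for which this sum exceeds $r$. These
counts are lower bounds on the $X_i(r)$, and they are independent Poisson
variables with means $\bar x_i(1-e^{-\mu_ir})$. The deficit is a bounded,
nonincreasing function of $X$. Letting $r\to\infty$ and writing $\Pi_i$ for a
Poisson variable with mean $\bar x_i$, we get
\[
\E[e^{tY_-}]\le\prod_i\Big(1+\E\big[e^{t\ell_i(\bar x_i-\Pi_i)}\big]\Big)
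\le\prod_i2e^{\bar x_i\ell_i^2t^2/2}.
\]
The last step uses $e^{-u}-1+u\le u^2/2$ for $u\ge0$. Finally,
$\sum_i\bar x_i\ell_i^2\le\mmax\sigma^2$.

(b) By \eqref{eq:means}, $U/\delta$ is a probability density, and it is at most
$n$. Jensen's inequality with respect to this density gives
\[
\exp\Big(\frac t\delta\,\E[UY_-]\Big)
\le\E\Big[\frac U\delta\,e^{tY_-}\Big]
\le n\,2^I\exp(\mmax\sigma^2t^2/2).
\]
Take logarithms with $t=\sqrt{\log n}/\sigma$. The bound on $\E[Y_-]$ follows
from (a) and the ordinary Jensen inequality with $t=1/\sigma$.
\end{proof}

\subsection{Proofs of Lemma~\ref{lem:lower} and Lemma~\ref{lem:upper}}

A type~$i$ arrival or departure changes $W$ by $\pm w_i$, so
\begin{equation}\label{eq:quad}
G(W^2)=-2SW+\sum_i(\lambda_i+\mu_iZ_i)w_i^2.
\end{equation}
The last sum is bounded, and its mean is $2\sigma^2$ by \eqref{eq:means}. If
$\E[W]<\infty$, then Lemma~\ref{lem:drift}(a) applies and gives
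$\E[SW]=\sigma^2$, that is,
\begin{equation}\label{eq:decomp}
\delta\,\E[W]=\sigma^2+\E[UW].
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
We may assume $\E[W]<\infty$. By \eqref{eq:basic}, $\E[UW]\ge-\E[UY_-]/\mmin$.
Now apply \eqref{eq:decomp} and Lemma~\ref{lem:deficit}(b).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
For all but finitely many values of $X$ we have $W\ge0$ and $S\ge\Delta$. So
\eqref{eq:quad} gives $G(W^2)\le b-2\Delta W$ for some finite $b$. Since $W$ is
bounded below, Lemma~\ref{lem:drift}(b) shows that $\E[W]<\infty$. Thus
\eqref{eq:decomp} holds, and we rewrite it as
\[
\Delta\,\E[W]=\sigma^2+\E[(U-\Lm)W].
\]
If $U\le\Lm$, then $\mmin(U-\Lm)W\le\Lm Y_-\le\delta Y_-$ by \eqref{eq:basic}.
If $U>\Lm$, then $\mmin W\le Y_+\le\delta+Y_-$ by \eqref{eq:wc}. In both cases,
\[
\mmin(U-\Lm)W\le\delta Y_-+\delta U+UY_-.
\]
Take expectations, and use $\E[U]=\delta$ and Lemma~\ref{lem:deficit}(b).
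\end{proof}

\section{Proof of Theorem~\ref{thm:fcfs} (waiting times under FCFS)}
\label{sec:fcfs}

Under FCFS, all types wait for nearly the same time on average.

\begin{lemma}\label{lem:fcfs}
Under FCFS, for every type $i$,
\[
\bigg|\,\E[T_i^w]-\frac1{n-\delta}\,\E\Big[\sum_jw_jQ_j\Big]\bigg|
\le\frac{2\Lm}{\mmin(n-\Lm)}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:fcfs}]
We have $\delta^2=o(\sigma^2)$, and $\sigma^2\le n\delta/\mmin$ by
\eqref{eq:sub}. Hence $\Lm<\delta=o(n)$. The error in Lemma~\ref{lem:fcfs} is
therefore $O(\delta/n)=o\big(\sigma^2/(n\delta)\big)$. The two bounds now follow
from Lemmas~\ref{lem:lower} and~\ref{lem:upper}. They have the same order by
Assumption~\ref{as:need}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fcfs}]
Split the wait of a job into two phases. The first lasts until all earlier jobs
have started service. The second is the rest of the wait, spent at the head of
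the line. Either phase may be empty.

The first phase is determined by the jobs found on arrival and their remaining
service times. Poisson arrivals of every type see the stationary state
\citep{Wolff82}, so the mean $\tau$ of this phase is the same for all types. It
is finite by Lemma~\ref{lem:upper} and Little's law.

Let $H_i$ be the length of the second phase for a type~$i$ job. During this
phase no job starts service, and fewer than $\Lm$ servers are idle. So the
departures in this phase, including the one that ends it, release at most $2\Lm$
servers in total. Meanwhile, servers are released at mean rate
$\sum_j\mu_j\ell_jZ_j\ge\mmin(n-\Lm)$. The number released minus the integral of
this rate is a martingale. Stopping it at $\min(H_i,r)$ and letting $r\to\infty$
gives
\[
0\le\E[H_i]\le\frac{2\Lm}{\mmin(n-\Lm)}.
\]

We have $\E[T_i^w]=\tau+\E[H_i]$. By Little's law,
\[
\frac1{n-\delta}\,\E\Big[\sum_jw_jQ_j\Big]
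=\sum_j\frac{\lambda_jw_j}{n-\delta}\,\big(\tau+\E[H_j]\big).
\]
The weights on the right add up to one, and the lemma follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower} (mean waiting time lower bound)}
\label{sec:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For $j\le i$ we have $w_j\le\ell_i/\mmin$. Little's law and
Lemma~\ref{lem:lower}, applied to the $i$-th subsystem, give
\[
\lambda\,\E[T^w]\ge\sum_{j\le i}\E[Q_j]
\ge\frac{\mmin}{\ell_i}\,\E\Big[\sum_{j\le i}w_jQ_j\Big]
\ge\frac{\mmin\sigma_i^2}{\ell_i\delta_i}
\Big(1-\frac{C\delta_i\sqrt{\log n}}{\sigma_i}\Big).
\]
The last factor does not depend on the policy, and it tends to one for every
$i\ge i^*$.
\end{proof}

\section{Proof of Theorem~\ref{thm:snf} (mean waiting time under SNF)}
\label{sec:snf}

Lemma~\ref{lem:upper} takes care of type $I$. For all other types we use the
next bound, which needs no assumption on the traffic beyond $\Delta>0$.

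\begin{lemma}[Coarse queue bound]\label{lem:coarse}
Let $s=\sigma+\max_iw_i$. Under any work-conserving policy,
\[
\E\Big[\sum_i\ell_iQ_i\Big]\le\frac{Cs^3}{\Delta^2}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:snf}]
By Lemma~\ref{lem:upper},
\begin{equation}\label{eq:last-type}
\E[Q_I]\le\frac1{w_I}\,\E\Big[\sum_jw_jQ_j\Big]
\le\frac{\mu_I\sigma^2}{\Lm(\delta-\Lm)}\,(1+o(1)).
\end{equation}
Now fix $i<I$. If a job of type $j\le i$ waits under SNF, then types $1,\dots,j$
leave fewer than $\ell_j\le\ell_i$ servers unused. So SNF induces a
work-conserving policy on the $i$-th subsystem. For this subsystem, the
parameters in Lemma~\ref{lem:coarse} satisfy
\[
\Delta_i=\delta_i-\ell_i\ge n\rho_I+\delta-\Lm\ge n\rho_I,
\qquad s_i\le\sigma_i+\ell_i/\mmin.
\]
We have $s_i^2=O(n\ell_i)$ by \eqref{eq:sub}, and $s_i=O(\sigma)$ because
$\ell_i<\delta=o(\sigma)$. Hence
\[
\E[Q_i]\le\frac{Cs_i^3}{\ell_i\Delta_i^2}
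=O\Big(\frac{\sigma}{n\rho_I^2}\Big)
=o\Big(\frac{\sigma^2}{\Lm\delta}\Big),
\]
where the last step is exactly Assumption~\ref{as:common}. Adding these $I-1$
estimates to \eqref{eq:last-type} and dividing by $\lambda$ gives the stated
bound. By Assumption~\ref{as:need}, it has the order of the term $i=I$ in
Theorem~\ref{thm:lower}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:coarse}]
Let $g=\min(\Delta,s)$ and $\theta=g/(4s^2)$. Then $\theta w_i\le\theta s\le1/4$
and $2\theta\sigma^2\le g/2$. Consider
\[
f=\prod_i(1-\theta w_i)^{-(X_i-\bar x_i)}.
\]
A type~$i$ arrival divides $f$ by $1-\theta w_i$, and a type~$i$ departure
multiplies it by the same number. Therefore
\begin{equation}\label{eq:exp-drift}
\frac{Gf}{\theta f}
=\sum_i\frac{\lambda_iw_i}{1-\theta w_i}-\sum_i\ell_iZ_i
=\theta\sum_i\frac{\lambda_iw_i^2}{1-\theta w_i}-S
\le\frac g2-S.
\end{equation}
Since $u\le-\log(1-u)\le2u$ on $[0,1/4]$, we have $\log f=\sum_ic_iY_i$ with
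$\theta/\mu_i\le c_i\le2\theta/\mu_i$. With $\eta=\theta/(2\mmax)$ and
$\kappa=1/(2\mmin)$, this gives
\begin{equation}\label{eq:logf}
2\eta Y_+-\kappa Y_-/s\le\log f\le\kappa Y_+/s.
\end{equation}

We first bound $\E[f]$. If $S<g$, then $Y_+=S+Y_-$ by \eqref{eq:wc}, so both
$Y_+$ and $g-S$ are at most $s+Y_-$. If $S\ge g$, then $(g-S)f\le0$. In either
case,
\[
(g-S)f\le(s+Y_-)\,e^{\kappa(1+Y_-/s)}\le s\,e^{(\kappa+1)(1+Y_-/s)}=:R.
\]
The variable $R$ is bounded because $Y_-\le n$. Since $s\ge\sigma$,
Lemma~\ref{lem:deficit}(a) gives $\E[R]\le Cs$. By \eqref{eq:exp-drift},
$Gf\le\theta(R-gf/2)$. Lemma~\ref{lem:drift}(b) now yields $\E[f]\le Cs/g$.

Next we pass to the queue. By \eqref{eq:logf},
\[
e^{\eta Y_+}\le\sqrt{f\,e^{\kappa Y_-/s}}\le f+e^{\kappa Y_-/s},
\]
so $\E[e^{\eta Y_+}]\le Cs/g$ by Lemma~\ref{lem:deficit}(a) and $g\le s$.
Whenever a job waits we have $S\ge\Delta$, and then
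$\sum_i\ell_iQ_i\le Y_+-\Delta$ by \eqref{eq:basic}. Using
$\max(u,0)\le e^{\eta u}/\eta$, we obtain
\[
\E\Big[\sum_i\ell_iQ_i\Big]
\le\frac{e^{-\eta\Delta}}{\eta}\,\E[e^{\eta Y_+}]
\le\frac{Cs^3}{g^2}\,e^{-\eta\Delta}.
\]
If $g=\Delta$, this is the claim. If $g=s$, the claim follows from
$e^{-\eta\Delta}\le2/(\eta\Delta)^2\le Cs^2/\Delta^2$.
\end{proof}

\section{Conclusion and future work}

We have derived the three waiting-time theorems of \citet{HW24} from a Poisson
lower bound on the number of jobs, two exact drift formulas, and an estimate of
the time spent at the head of the line. Their superpolynomial light-traffic
estimates are not needed for these theorems. We have not reproved those
estimates, nor the queueing-probability corollary and the bound in their
Appendix~A that rest on them.

The argument leaves open whether SNF has the optimal order without any
commonness assumption. It also relies on $\Lm<\delta$, and it does not cover
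non-preemptive SNF, whose subsystems need not be work-conserving.

\end{document}
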